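\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\surf}{surf}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Is a corrugated cylinder the best one dimensional fin?\\
A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of the heat flux entering an axisymmetric fin, in
the one dimensional model studied by Marck, Nadin and Privat (arXiv:1310.2214).
Writing the flux as a minimal energy, we prove in a few lines their theorem that
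it is unbounded under a volume constraint. Their main theorem, on the lateral
surface constraint, is false as stated: for all admissible parameters, the
announced optimal value is strictly too small and the announced sequences are not
maximizing. We give a corrected variational formula for the value, and a short
proof that the original statement holds in full for a modified model whose
conducting cross-section is frozen. Finally, in the original model with constant
coefficients and a large enough surface bound, an optimal shape exists if and only
if the tip is not insulated.
\end{abstract}

\noindent\textbf{Keywords:} cooling fin, shape optimization, Dirichlet principle,
surface constraint, counterexample.

\medskip
\noindent\textbf{AMS classification:} 49J15, 49J45, 34B24.

\section{Introduction}

A fin cools a hot body by conducting heat away from it and releasing this heat
into a fluid. Its shape acts in two ways: the cross-section governs the
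conduction, and the lateral surface governs the exchange with the fluid. Designing
a fin means balancing these two effects.

The mathematical study of this balance goes back to Schmidt \cite{Schmidt} and
Duffin \cite{Duffin}; see also \cite{Barnes}. In the Schmidt--Duffin model, the
exchange surface does not depend on the slope of the profile. Snider and Kraus
\cite{SK} argued that grooved profiles become preferable once the slope is taken
into account (see the account in \cite{AS}). Marck, Nadin and Privat \cite{MNP}
studied this question for axisymmetric fins of radius at least $a_0$. They showed
that a bound on the volume does not bound the flux. For a bound on the lateral
surface, their main result \cite[Theorem~2]{MNP} asserts that no shape is optimal,
and that the supremum is approached by cylinders of radius $a_0$ carrying all the
spare surface as corrugations at the inlet.\footnote{All references to \cite{MNP}
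are to the arXiv text. We have not compared it with the journal version.}

The purpose of this article is to give a simpler treatment of these two problems.
For the volume constraint, we recover the theorem of \cite{MNP} at full strength.
\emph{For the surface constraint we do not prove the theorem as stated, because it
is false}: a plain cylinder is already a counterexample (Remark~\ref{rk:example}).
We are not aware of an earlier correction. We show that the announced value is
always too small, identify a problem for which it is the right value, and decide
the existence question for large surface bounds.

Our main tool is the Dirichlet principle, which turns the design problem into a
max--min problem. This point of view is classical, see \cite{CM,Barnes}. The use
of grooves comes from \cite{SK,MNP}, and their concentration at the inlet from
\cite{MNP}. The gain is that two fins can be compared by inserting the temperature
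of one into the energy of the other. This removes the need for the change of
variable, the oscillations built from differential equations, the linearized state
equation and the truncated problems of \cite{MNP}. No result of that paper is
used.

Section~\ref{sec:model} presents the model and the energy formula for the flux.
The design problems are described in Section~\ref{sec:pb}, and the results are
stated in Section~\ref{sec:main} and proved in
Sections~\ref{sec:p1}--\ref{sec:p4}. Section~\ref{sec:ccl} deals with a variable
convective coefficient and lists what remains open.

\section{Modeling of the fin}\label{sec:model}

\subsection{The temperature equation}

Fix $a_0,\ell,k,\beta>0$, $\beta_r\geq0$ and $T_d>T_\infty$. A fin is described by
its radius $a$, taken in
$$
\cA=\{a\in W^{1,\infty}(0,\ell):\ a\geq a_0\},
$$
and we write $b_a=a\sqrt{1+a'^2}$. Its temperature solves
\begin{equation}\label{eq:T}
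(a^2T')'=\beta b_a(T-T_\infty),\qquad T(0)=T_d,\qquad
T'(\ell)=-\beta_r(T(\ell)-T_\infty).
\end{equation}
We set $u_a=(T-T_\infty)/(T_d-T_\infty)$, and write $u_0$ for $u_a$ when
$a\equiv a_0$. Integrals without bounds are over $(0,\ell)$. Up to the factors
$\pi$ and $2\pi$, the volume and the lateral surface are $\vol(a)=\int a^2$ and
$\surf(a)=\int b_a$. Since $a\leq b_a$ and $|(a^2)'|\leq2b_a$,
\begin{equation}\label{eq:osc}
\min a\leq\surf(a)/\ell,\qquad (\max a)^2\leq(\min a)^2+2\surf(a).
\end{equation}

\subsection{The flux as a minimal energy}

The flux at the inlet is $F(a)=-k\pi a(0)^2T'(0)$. Let
$\kappa=k\pi(T_d-T_\infty)$ and $U=\{u\in H^1(0,\ell):u(0)=1\}$, and define
$$
E(a,u)=\int\big(a^2u'^2+\beta b_au^2\big)+\beta_ra(\ell)^2u(\ell)^2,
\qquad J(a)=\min_{u\in U}E(a,u).
$$

\begin{lemma}\label{lem:dir}
For $a\in\cA$, the function $u_a$ is the unique minimizer of $E(a,\cdot)$ on $U$,
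and $F(a)=\kappa J(a)$. Moreover, $u_a>0$ on $[0,\ell]$ and $u_a'<0$ on
$[0,\ell)$.
\end{lemma}

\begin{proof}
The form $E(a,\cdot)$ is the square of an equivalent Hilbert norm on
$H^1(0,\ell)$. It has a unique minimizer $u$ on $U$, characterized by its Euler
equation, which is \eqref{eq:T} written for $u_a$. Multiplying this equation by
$u$ and integrating gives $E(a,u)=-a(0)^2u'(0)$.

Since $|u|$ is also a minimizer, $u\geq0$, and therefore
$$
-a(x)^2u'(x)=\beta\int_x^\ell b_au+\beta_ra(\ell)^2u(\ell)\geq0 .
$$
If $u(\ell)=0$, the pair $(u,a^2u')$ solves a linear differential system and
vanishes at $\ell$, which contradicts $u(0)=1$. So $u\geq u(\ell)>0$, and the same
formula gives $u'<0$ on $[0,\ell)$.
\end{proof}

We record two consequences. First,
\begin{equation}\label{eq:c}
c:=\min_{u\in U}\Big(\int u'^2+\beta_ru(\ell)^2\Big)
=\frac{\beta_r}{1+\beta_r\ell},
\end{equation}
with minimizer $1-cx\in(0,1]$. Hence
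\begin{equation}\label{eq:bounds}
c\,(\min a)^2\leq J(a)\leq c\,(\max a)^2+\beta\surf(a).
\end{equation}
Second, put
$$
N(a)=J(a)-\beta\surf(a).
$$
For $a,\tilde a\in\cA$ and $u=u_{\tilde a}$, the inequality $J(a)\leq E(a,u)$ reads
\begin{equation}\label{eq:comp}
\begin{split}
N(\tilde a)-N(a)\geq{}&\int(\tilde a^2-a^2)u'^2
+\beta_r\big(\tilde a(\ell)^2-a(\ell)^2\big)u(\ell)^2\\
&-\beta\int(1-u^2)(b_{\tilde a}-b_a).
\end{split}
\end{equation}

We now compute the effect of corrugations at the inlet. Throughout,
$z(x)=\operatorname{dist}(x,\mathbb Z)$ is the sawtooth function, and convergence
of measures is tested against $C^0([0,\ell])$.

\begin{definition}
Let $a\in\cA$ and $\sigma\geq0$. A sequence $(a_n)_{n\geq1}$ in $\cA$ \emph{adds
the surface $\sigma$ to $a$ at the inlet} if $a_n\geq a$, $a_n\to a$ locally
uniformly on $(0,\ell]$, and $b_{a_n}\to b_a+\sigma\delta_0$ as measures.
\end{definition}

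\begin{lemma}\label{lem:inlet}
For all $a\in\cA$ and $\sigma\geq0$, there is such a sequence with
$\surf(a_n)=\surf(a)+\sigma$. Every sequence adding $\sigma$ to $a$ at the inlet
satisfies $J(a_n)\to J(a)+\beta\sigma$.
\end{lemma}

\begin{proof}
For $n\geq1/\ell$, let $a_n(x)=a(x)+t_nn^{-2}z(n^2x)$ on $[0,1/n]$ and $a_n=a$
elsewhere. Then $\surf(a_n)$ is continuous in $t_n\geq0$ and is at least
$a_0(t_n-\|a'\|_\infty)/n$. We can thus choose $t_n$ so that
$\surf(a_n)=\surf(a)+\sigma$, and then $t_n=O(n)$. So $a_n\to a$ uniformly,
$b_{a_n}=b_a$ outside $[0,1/n]$, and $\int_0^{1/n}b_{a_n}\to\sigma$, as required.

Now take any sequence adding $\sigma$ to $a$. It is uniformly bounded by
\eqref{eq:osc}, so
$$
J(a_n)\leq E(a_n,u_a)\longrightarrow J(a)+\beta\sigma .
$$
In particular the functions $u_n=u_{a_n}$ are bounded in $H^1$, and their squares
lie in a compact subset of $C^0([0,\ell])$. Convergence of measures is uniform on
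such a set. As $a_n\geq a$ and $u_n(0)=1$,
$$
J(a_n)-J(a)\geq E(a_n,u_n)-E(a,u_n)\geq\beta\int(b_{a_n}-b_a)u_n^2
\longrightarrow\beta\sigma .
$$
The two estimates give the limit.
\end{proof}

\section{Optimal design under a volume or a surface constraint}

\subsection{The two problems}\label{sec:pb}

Given $V_0>a_0^2\ell$ and $S_0>a_0\ell$, we wish to maximize $F$ over
$$
\cV=\{a\in\cA:\vol(a)\leq V_0\}\qquad\text{or}\qquad
\cS=\{a\in\cA:\surf(a)\leq S_0\}.
$$
We call a sequence in $\cS$ \emph{concentrating} if it adds the surface
$S_0-a_0\ell$ to the cylinder $a_0$ at the inlet. These are exactly the sequences
of \cite[Theorem~2]{MNP}, and they exist by Lemma~\ref{lem:inlet}. For a cylinder
of radius $R$, solving \eqref{eq:T} gives
\begin{equation}\label{eq:cyl}
F(R)=\kappa R^2\omega\,
\frac{\omega\sinh\omega\ell+\beta_r\cosh\omega\ell}
{\omega\cosh\omega\ell+\beta_r\sinh\omega\ell},
\qquad\omega=\sqrt{\beta/R}.
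\end{equation}
The value announced in \cite[Theorem~2]{MNP} is therefore
\begin{equation}\label{eq:flat}
F^\flat=F(a_0)+\kappa\beta(S_0-a_0\ell).
\end{equation}
That theorem makes three assertions, for all values of the parameters:
\begin{itemize}
\item[(A)] $F$ has no maximizer in $\cS$;
\item[(B)] $\sup_\cS F=F^\flat$;
\item[(C)] every concentrating sequence is maximizing.
\end{itemize}

\begin{remark}[A counterexample]\label{rk:example}
Take $a_0=\ell=\beta=\beta_r=1$ and $S_0=4$. Then $F(a_0)=\kappa$ and
$F^\flat=4\kappa$. The cylinder of radius $4$ lies in $\cS$, and by \eqref{eq:cyl}
its flux is $8\kappa(3e+1)/(3e-1)>8\kappa$.
\end{remark}

\subsection{Main results}\label{sec:main}

The first statement is \cite[Theorem~1]{MNP}.

\begin{theorem}\label{th:vol}
For every $V_0>a_0^2\ell$, one has $\sup_\cV F=+\infty$. In particular, $F$ has no
maximizer in $\cV$.
\end{theorem}

Under the surface constraint the supremum is finite, as claimed in \cite{MNP}, but
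(B) and (C) never hold. To correct \eqref{eq:flat}, one must also optimize the
profile that carries the corrugations.

\begin{theorem}\label{th:surf}
For every $S_0>a_0\ell$, with $c$ as in \eqref{eq:c},
\begin{gather}
cS_0^2/\ell^2\leq\kappa^{-1}\sup_\cS F\leq cS_0^2/\ell^2+(2c+\beta)S_0,
\label{eq:finite}\\
\sup_\cS F=\sup_{a\in\cS}\big\{F(a)+\kappa\beta(S_0-\surf(a))\big\}>F^\flat .
\label{eq:value}
\end{gather}
Along every concentrating sequence $F$ tends to $F^\flat$, so none is maximizing.
\end{theorem}

The three assertions become true if the radius affects the exchange surface only,
the conducting section being frozen at $\pi a_0^2$. This means replacing $a^2$ by
$a_0^2$ in $(a^2T')'$ and in the definition of the flux, while keeping $b_a$. As in
Lemma~\ref{lem:dir}, the resulting flux is
\begin{equation}\label{eq:frozen}
F_{\rm fr}(a)=\kappa\min_{u\in U}\Big(E(a_0,u)+\beta\int(b_a-a_0)u^2\Big).
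\end{equation}

\begin{theorem}\label{th:frozen}
For every $S_0>a_0\ell$, the functional $F_{\rm fr}$ has no maximizer in $\cS$,
its supremum is $F^\flat$, and every concentrating sequence is maximizing for it.
\end{theorem}

For the original flux, the truth of (A) depends on the parameters.

\begin{theorem}\label{th:exist}
Fix $a_0,\ell,\beta>0$ and $\beta_r\geq0$. For every sufficiently large $S_0$, the
functional $F$ has a maximizer in $\cS$ if and only if $\beta_r>0$. When
$\beta_r>0$, a maximizer exists as soon as $S_0>a_0\ell$ and
\begin{equation}\label{eq:large}
\max\big\{a_0^2,\ S_0^2/\ell^2-(2+\beta/c)S_0\big\}\geq m^2,
\qquad m:=\max\{6\ell,\,3\beta\ell/c\}.
\end{equation}
\end{theorem}

\begin{remark}[Where the earlier argument fails]
The proof in \cite{MNP} lowers $b_a$ by a fixed constant $\theta>0$ on an interval
of length $\varepsilon$ where $a>a_0$. Lemma~3 there claims that the new density
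comes from a radius $a_\varepsilon$ with
$\|a_\varepsilon-a\|_\infty=O(\varepsilon^2)$. This overlooks the constraint
$b_{a_\varepsilon}\geq a_\varepsilon$. If $a$ is constant on the interval, for
instance, then $a_\varepsilon\leq a-\theta$ there. Surface can be added at almost
constant section, but it cannot always be removed in this way.
\end{remark}

\subsection{Proof of Theorem \ref{th:vol} (volume constraint)}\label{sec:p1}

Let $a_n(x)=a_0+z(n^2x)/n$. Then $a_n\to a_0$ uniformly, so $a_n\in\cV$ for large
$n$. Since $|a_n'|=n$ almost everywhere, $b_{a_n}\geq a_0n$. With
$\omega_n=\sqrt{\beta n/a_0}$, we get
$$
J(a_n)\geq a_0^2\min_{u\in U}\int\big(u'^2+\omega_n^2u^2\big)
=a_0^2\,\omega_n\tanh(\omega_n\ell),
$$
which tends to $+\infty$.\qed

\subsection{Proof of Theorem \ref{th:surf} (surface constraint)}

\paragraph{Step 1. The optimal value.}
The estimates \eqref{eq:finite} follow from \eqref{eq:osc} and \eqref{eq:bounds},
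using the cylinder $a\equiv S_0/\ell$ for the lower one. Applying
Lemma~\ref{lem:inlet} to $a\in\cS$ with $\sigma=S_0-\surf(a)$ gives
$\sup_\cS J\geq\beta S_0+N(a)\geq J(a)$. Hence
\begin{equation}\label{eq:JN}
\sup_\cS J=\beta S_0+\sup_\cS N,
\end{equation}
which is the equality in \eqref{eq:value}. The same lemma shows that $F$ tends to
$F^\flat=\kappa(\beta S_0+N(a_0))$ along concentrating sequences. It remains to
find $a\in\cS$ with $N(a)>N(a_0)$.

\paragraph{Step 2. Thickening the base.}
The continuous function $g=2a_0u_0'^2-\beta(1-u_0^2)$ is positive at $0$, hence on
some interval $[0,\eta]$ with $0<\eta<\ell$. Let $\varphi(x)=(\eta-x)_+$ and
$a^t=a_0+t\varphi$. Then $b_{a^t}=a_0+t\varphi+O(t^2)$ uniformly, and $a^t\in\cS$
for small $t>0$. As $t\searrow0$, the temperature $u^t=u_{a^t}$ tends to $u_0$ in
$H^1$, because Pythagoras' theorem and $E(a_0,u^t)\leq J(a^t)$ give
$$
E(a_0,u^t-u_0)=E(a_0,u^t)-J(a_0)\leq E(a^t,u_0)-J(a_0)\longrightarrow0 .
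$$
Now \eqref{eq:comp} yields
$$
N(a^t)-N(a_0)\geq t\int g\varphi+o(t),
$$
which is positive for small $t>0$.\qed

\subsection{Proof of Theorem \ref{th:frozen} (frozen section)}

Let $a\in\cS$. The function $b_a-a_0$ is nonnegative, its integral is at most the
positive number $S_0-a_0\ell$, and $u_0^2<1$ on $(0,\ell]$. Testing
\eqref{eq:frozen} with $u_0$ thus gives
$$
F_{\rm fr}(a)\leq F(a_0)+\kappa\beta\int(b_a-a_0)u_0^2<F^\flat .
$$
Let $(a_n)$ be concentrating, and let $v_n$ be the minimizer in \eqref{eq:frozen}
for $a_n$. The $v_n$ are bounded in $H^1$ by the last inequality, so the $v_n^2$
lie in a compact subset of $C^0([0,\ell])$. Since $v_n(0)=1$,
$$
F_{\rm fr}(a_n)\geq F(a_0)+\kappa\beta\int(b_{a_n}-a_0)v_n^2
\longrightarrow F^\flat .
$$
The three claims follow.\qed

\subsection{Proof of Theorem \ref{th:exist} (existence of optimal shapes)}
\label{sec:p4}

In Steps 1 and 2 we assume $\beta_r>0$ and \eqref{eq:large}, a condition which
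holds for large $S_0$. In Steps 3 to 5 we assume $\beta_r=0$.

\paragraph{Step 1. Removing steep slopes.}
Let $a\in\cA$ satisfy $a\geq m$, and put $\delta=\int(|a'|-1)_+$. Let $p$ be the
truncation of $a'$ to $[-1,1]$. For $t\geq\delta$, define
$$
a^t(x)=a(0)+2t+\int_0^xp .
$$
This function is $1$-Lipschitz, and $t\leq a^t-a\leq3t$. Since
$\sqrt{1+s^2}\geq\sqrt2+(s-1)/\sqrt2$ by convexity,
$$
b_{a^t}-b_a\leq3\sqrt2\,t-\frac m{\sqrt2}\,(|a'|-1)_+ .
$$
As $m\geq6\ell$, this gives $\surf(a^\delta)\leq\surf(a)$. We also have
$(a^t)^2-a^2\geq2mt$, so \eqref{eq:comp} and \eqref{eq:c} give
\begin{equation}\label{eq:gain}
N(a^t)-N(a)\geq\big(2mc-3\sqrt2\,\beta\ell\big)\,t\geq\beta\ell t .
\end{equation}

\paragraph{Step 2. Existence for $\beta_r>0$.}
Take a maximizing sequence $(a_n)$ for $N$ on $\cS$ with
$N(a_n)\geq N(S_0/\ell)$. By \eqref{eq:bounds},
$$
c\,(\max a_n)^2\geq N(a_n)\geq cS_0^2/\ell^2-\beta S_0 .
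$$
Together with \eqref{eq:osc} and \eqref{eq:large}, this gives $a_n\geq m$. By
Step~1 we may assume that the $a_n$ are $1$-Lipschitz. A subsequence then converges
uniformly, and weakly in $H^1$, to a $1$-Lipschitz function $a\in\cA$ with
$a\geq m$. By convexity of $s\mapsto\sqrt{1+s^2}$, one has
$\int wb_a\leq\liminf\int wb_{a_n}$ for every continuous $w\geq0$. The choice $w=1$
shows that $a\in\cS$, and the choice $w=1-u_a^2$ shows that
$$
\limsup N(a_n)\leq\limsup\big(E(a_n,u_a)-\beta\surf(a_n)\big)\leq N(a).
$$
So $a$ maximizes $N$ on $\cS$. If $\surf(a)<S_0$, then $a^t=a+2t$ lies in $\cS$ for
small $t>0$, contradicting \eqref{eq:gain}. Hence $\surf(a)=S_0$, and $a$ maximizes
$J$ by \eqref{eq:JN}.

\paragraph{Step 3. A formula for $N$ when $\beta_r=0$.}
Write $D=-N$. For $a\in\cA$, the classical Riccati variable $y=-a^2u_a'/u_a$ is
positive on $[0,\ell)$ and satisfies $y'=y^2/a^2-\beta b_a$, $y(0)=J(a)$ and
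$y(\ell)=0$. Thus
\begin{equation}\label{eq:ric}
y(x)=\beta\int_x^\ell b_a-\int_x^\ell\frac{y^2}{a^2}.
\end{equation}
Taking $x=0$ here, and $u=1-v$ in the definition of $J$, we obtain
\begin{equation}\label{eq:D}
\int\frac{y^2}{a^2}=D(a)=
\max_{v\in H^1,\ v(0)=0}\int\big(\beta b_a(2v-v^2)-a^2v'^2\big).
\end{equation}
The maximizer $v=1-u_a$ has values in $[0,1]$. The restriction of the fin to an
interval $[\eta,\ell]$ has temperature $u_a/u_a(\eta)$, hence the same $y$. So the
outer terms of \eqref{eq:D} remain equal when $(0,\ell)$ is replaced by
$(\eta,\ell)$ and $v(0)=0$ by $v(\eta)=0$.

For the cylinder $a_0$, formula \eqref{eq:ric} gives $0<y<\beta a_0(\ell-x)$ on
$[0,\ell)$, whence
\begin{equation}\label{eq:D0}
0<D_0:=D(a_0)<\beta^2\ell^3/3 .
\end{equation}

\paragraph{Step 4. A maximizer has a wide base.}
Suppose that $a$ maximizes $F$ on $\cS$. By \eqref{eq:JN}, $\surf(a)=S_0$ and $a$
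minimizes $D$ on $\cS$. We cut off a slice at the inlet and rescale the rest. For
$0<\eta<\ell$, set
$$
\tau=1-\eta/\ell,\qquad\xi(x)=\eta+\tau x,\qquad
\tilde a=a_0+\tau(a\circ\xi-a_0).
$$
Then $\tilde a\in\cA$, $\tilde a\geq\tau\,a\circ\xi$ and
$\tilde a'=\tau^2a'\circ\xi$. By convexity of $s\mapsto\sqrt{1+s^2}-1$,
$$
b_{\tilde a}-a_0=(\tilde a-a_0)\sqrt{1+\tilde a'^2}
+a_0\big(\sqrt{1+\tilde a'^2}-1\big)\leq\tau\,(b_a\circ\xi-a_0).
$$
Integration gives $\tilde a\in\cS$, and we also get $b_{\tilde a}\leq b_a\circ\xi$.
Write the maximizer in \eqref{eq:D} for $\tilde a$ as $v=\tau^{-4}w\circ\xi$, so
that $w(\eta)=0$. Since $2v-v^2\geq0$, a change of variable and Step~3 give
$$
D(a)\leq D(\tilde a)
\leq\tau^{-5}\int_\eta^\ell\big(\beta b_a(2w-\tau^{-4}w^2)-a^2w'^2\big)
\leq\tau^{-5}\int_\eta^\ell\frac{y^2}{a^2}.
$$
Therefore $\int_0^\eta y^2/a^2\leq(1-\tau^5)D(a)\leq5\eta D_0/\ell$. Divide by
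$\eta$ and let $\eta\to0$. Since $y(0)=\beta S_0-D(a)\geq\beta S_0-D_0$, we find
\begin{equation}\label{eq:wide}
a(0)\geq(\beta S_0-D_0)\sqrt{\ell/(5D_0)} .
\end{equation}

\paragraph{Step 5. Nonexistence for $\beta_r=0$.}
Suppose that maximizers $a$ exist along a sequence of values $S_0\to+\infty$. By
\eqref{eq:wide}, $\max a$ grows at least linearly in $S_0$, so
$\min a/\max a\to1$ by \eqref{eq:osc}. For each $x$, \eqref{eq:ric} then gives
$$
\frac{y(x)}{a(x)}\geq\frac{\beta(\ell-x)\min a-D_0}{\max a}
\longrightarrow\beta(\ell-x).
$$
By \eqref{eq:D} and Fatou's lemma, $D_0\geq\liminf D(a)\geq\beta^2\ell^3/3$. This
contradicts \eqref{eq:D0}.\qed

\section{Comments and conclusion}\label{sec:ccl}

\subsection{Extension to a variable convective coefficient}

Let $\beta$ now be a continuous positive function on $[0,\ell]$, placed under the
integral signs in $E$ and in \eqref{eq:frozen}. Lemma~\ref{lem:dir} is unchanged,
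and the proof of Lemma~\ref{lem:inlet} gives the limit $J(a)+\beta(0)\sigma$.
Theorem~\ref{th:vol} still holds, since $J$ can only decrease when $\beta$ is
replaced by $\min\beta$.

Assume in addition that $\beta(0)=\max\beta$. Then Theorems~\ref{th:surf} and
\ref{th:frozen} hold with $\beta(0)$ in place of $\beta$ in
\eqref{eq:flat}--\eqref{eq:value}. In the proofs, one takes $N=J-\beta(0)\surf$.
The weight $\beta(1-u^2)$ in \eqref{eq:comp} and in $g$ becomes
$\beta(0)-\beta(x)u^2$, which is continuous and still vanishes at $0$. In
Theorem~\ref{th:frozen}, one uses $\beta(x)u_0(x)^2<\beta(0)$ for $x>0$.

Consider now \cite[Theorem~3]{MNP}, with its functional and its value normalized as
the inlet flux, as in its proof. Its first part, on the volume constraint, is
recovered. The value given in its second part is again $F^\flat$. It is therefore
strictly below the supremum, and the sequences given there are not maximizing.

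\subsection{Conclusion and open questions}

The corrugated cylinders of \cite{MNP} are asymptotically optimal when the
conducting section is frozen. In the model \eqref{eq:T} they never are, because
part of the spare surface is better spent on thickening the base.

Two questions remain, even for constant $\beta$. Formula \eqref{eq:value} is
variational, and we have no closed form for the supremum. Moreover,
Theorem~\ref{th:exist} decides existence only for large $S_0$, or under
\eqref{eq:large}. We have not determined the full set of parameters for which an
optimal fin exists.

\end{document}
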